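# Dominating set regret bounds for Thompson Sampling and UCB without the graph

Claude

*Autonomous unpublished manuscript*

**Abstract.** In stochastic bandits with an undirected feedback graph, UCB and Thompson Sampling pay for an independent set of arms. The much smaller gap-dependent bounds based on dominating sets are attained by algorithms that solve linear programs over the whole graph. We show that such bounds do not require knowing the graph. UCB and Thompson Sampling attain them if one stores one more number per arm and occasionally pulls an arm that has just been observed. We also attain the optimal asymptotic rate $c^\star\ln T$ on an unknown graph, with an additive term in which the number of arms appears only inside a logarithm. This term exceeds the one for known graphs by about $c^\star/\Delta_{\min}$, and we prove that the excess is unavoidable. Our algorithms rest on a *referral technique* that exploits the symmetry of the feedback. For directed graphs no such guarantees are possible.

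## 1 Introduction

In a stochastic bandit problem, a learner repeatedly chooses among $k$ arms with unknown reward distributions and competes with the best arm $a^\star$. Each pull of arm $a$ costs its gap $\Delta_a$, the amount by which its mean falls short of the best mean. In the feedback graph model of Mannor and Shamir [MS11], a pull also reveals the rewards of the neighbors of the arm in a graph $G$.

Gap-dependent guarantees for this model are of two kinds. Lykouris, Tardos and Wali [LTW20] showed that UCB-N and TS-N, the versions of UCB and Thompson Sampling that record side observations, have regret governed by an *independent set* of $G$. These algorithms never consult the graph. Algorithms that are given the graph can instead plan their exploration and pay for a *dominating set* [BES14, MMZ22].

On a star the two quantities differ by a factor of order $k$, and [LTW20] explain why UCB-N and TS-N do pay for the leaves: the center is observed so often that they lose interest in it. They attribute the better bounds to explicit planning on the graph. A learner can reveal the graph by pulling every arm once, but this costs up to $k$, which is the dependence that side observations are meant to remove. We therefore ask:

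> *Does a learner need to know the feedback graph in order to pay only for a dominating set?*

### 1.1 Our contribution

Call a learner *blind* if it is not told the graph and only sees the labeled rewards that its pulls reveal. Our bounds use two quantities, defined in Section 2. The first, $\mathcal D$, is the cost of fractionally dominating the nearly optimal arms, summed over scales. When all gaps equal $\Delta$, it is at most $2\gamma/\Delta$, where $\gamma$ is the domination number. The second, $c^\star\le 2\mathcal D$, is the optimal coefficient of $\ln T$ for a known graph and Gaussian rewards.

**Our results.** As a warm-up, we give a blind version of Active Arm Elimination with regret $O(\mathcal D\ln(kT))$ (Theorem 3). We then give a simple wrapper under which UCB-N and TS-N, with their selection rules unchanged, have regret
$$O\big(\mathcal D\,\ln(kT)\ln(k/\Delta_{\min})\big)$$
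(Theorems 6 and 8). On the star this replaces a factor $k$ by a logarithm.

Next we determine what blindness costs. The table shows the additive term that accompanies a leading term $(1+\eta)c^\star\ln T$, for fixed $\eta>0$. Here $\tilde O$ hides one factor $\ln(k\ln T/\Delta_{\min})$.

| Graph | Additive term | Reference |
|---|---|---|
| known, undirected | $\tilde O(\mathcal D)$ | Theorem 9 |
| unknown, undirected | $\tilde O(\mathcal D+c^\star/\Delta_{\min})$, and $c^\star/\Delta_{\min}$ is necessary | Theorems 9 and 10 |
| unknown, directed | $\Omega(k)$, even when $\mathcal D=\Delta_{\min}=1$ | Proposition 11 |

**Our techniques.** In an undirected graph, the arms that $a$ reveals are exactly the arms that would have revealed $a$. So when the learner pulls an arm that it needs to observe, which we call a *request*, it also learns all the other ways of serving that request. We increase the weights of these alternatives multiplicatively, at a rate inversely proportional to their estimated gaps. Arms are then pulled according to their weights, and we call these pulls *referrals*.

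The weight of an arm cannot grow for long, so each neighborhood contains few requests. Summing over a fractional dominating set bounds the total number of requests. This plays the role that layering plays in [LTW20].

### 1.2 Related Work

UCB-N is due to Caron et al. [CKLB12] and TS-N to Tossou et al. [TDD17]. The best gap-dependent bounds that we know for blind learners are based on independent sets. They are those of Cohen et al. [CHK16], of [LTW20], and of Mehta [Meh23], who reduced the extra logarithm in [LTW20] to $\log_2\alpha+3$, where $\alpha$ is the independence number. The algorithms of Sections 3–5 also satisfy Mehta's bound up to a constant (Lemma 1 and Remark 5). Caron et al. also consider UCB-MaxN, which uses the graph to pull the empirically best neighbor of the UCB choice. Its guarantee is in terms of clique covers.

For known graphs, Buccapatnam et al. [BES14] and Wu et al. [WGS15] identified the linear program behind $c^\star$. The closest work to ours is that of Marinov, Mohri and Zimmert [MMZ22]. They introduced the programs that define $\mathcal D$, up to constants, and showed that their largest value $d^\star$ is a local minimax lower bound. Given the graph, they obtain regret
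$$O\big(c^\star\ln T+d^\star\ln^2(1/\Delta_{\min})+\gamma k\ln k\big).$$
Since $\mathcal D\le d^\star\log_2(2/\Delta_{\min})$, Theorem 9 is new for known graphs too. It has the exact leading constant and no term linear in $k$, at the price of knowing $T$ and of an $\ln(k\ln T)$ in the additive term. Kocák and Carpentier [KC23] show that domination also governs the adversarial minimax regret on large known graphs.

Several of our tools come from elsewhere. The coupled weights in Algorithm 1 are those of Grigoriadis and Khachiyan [GK95] and Koufogiannakis and Young [KY14]. Our observation is that pulls supply both the rows and the columns that their method reads, at an affordable cost in regret. The update in Algorithm 3 adapts online set cover [AAABN09]. Local access to a graph was used to find dominating sets by Borgs et al. [BBCKL12], and symmetry was used to find an influential node by Carpentier and Valko [CV16]. Section 6 follows the explore-then-verify scheme of Karnin [Kar16].

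## 2 Model

**Bandits with an unknown feedback graph.** There is a set $\mathcal V$ of $k\ge2$ arms, a horizon $T\ge3$, and a fixed undirected graph $G$ on $\mathcal V$. We write $\mathcal N[a]$ for the set consisting of $a$ and its neighbors. In round $t$ the learner pulls an arm $a^t$. A reward vector $r^t\in[0,1]^{\mathcal V}$ is then drawn from a fixed distribution, independently of the past, and the learner sees the pairs $(b,r^t(b))$ for $b\in\mathcal N[a^t]$. Coordinates of $r^t$ may be correlated. A blind learner initially knows only $\mathcal V$ and $T$.

Arm $a$ has mean $\mu_a$. The best arm $a^\star$ is unique and has mean $\mu^\star$. Let $\Delta_a=\mu^\star-\mu_a$, and let $\Delta_{\min}$ be the smallest positive gap. The regret is $R_T=\mathbb E\sum_t\Delta_{a^t}$. Constants in $O(\cdot)$ are absolute.

We write $N_a$ for the current number of observations of $a$ and $\hat\mu_a$ for their average, with $\hat\mu_a=0$ if $N_a=0$. Whether $a$ is observed is decided before the rewards are drawn, so its successive observations are i.i.d. By Hoeffding's inequality and a union bound, with probability at least $1-2kMe^{-L}$,
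$$|\hat\mu_a-\mu_a|\le\sqrt{L/(2N_a)}\quad\text{for all arms, throughout the first $M$ rounds.}\tag{1}$$

**Covering costs.** Write $x(B)=\sum_{b\in B}x_b$ and $\mathcal V_\varepsilon=\{a:\Delta_a\le\varepsilon\}$. A *scale* is a number $\varepsilon\in\{1,\frac12,\frac14,\dots\}$ with $\varepsilon\ge\Delta_{\min}$. Define
$$D(\varepsilon)=\frac1{\varepsilon^2}\min_{x\ge0}\Big\{\sum_b\max\{\Delta_b,\varepsilon\}\,x_b:\ x(\mathcal N[a])\ge1\ \ \forall a\in\mathcal V_\varepsilon\Big\},\qquad \mathcal D=\sum_{\text{scales }\varepsilon}D(\varepsilon),$$
$$c^\star=\min_{x\ge0}\Big\{\sum_b\Delta_bx_b:\ x(\mathcal N[a])\ge\frac1{2\Delta_a^2}\ \ \forall a\ne a^\star\Big\}.$$

To compare these with familiar quantities, let $\bar\Delta_a=\max\{\Delta_a,\Delta_{\min}\}$ and let $\alpha_\varepsilon$ be the independence number of $G[\mathcal V_\varepsilon]$. Let $W$ be the maximum of $\sum_{a\in I}1/\bar\Delta_a$ over independent sets $I$.

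**Lemma 1.**

1. $\mathcal D\ge\max\{1,\ 1/(2\Delta_{\min}),\ c^\star/2\}$.
2. For every dominating set $S$, we have $\mathcal D\le2\sum_{b\in S}\bar\Delta_b/\delta_b^2$, where $\delta_b=\min_{a\in\mathcal N[b]}\bar\Delta_a$.
3. $\mathcal D\le\sum_\varepsilon\alpha_\varepsilon/\varepsilon\le(\log_2\alpha+3)W$.

*Proof.* For part 1, covering $a^\star$ alone forces $D(\varepsilon)\ge1/\varepsilon$, and the smallest scale is below $2\Delta_{\min}$. If $x^\varepsilon$ is optimal for $D(\varepsilon)$, then $\sum_\varepsilon2x^\varepsilon/\varepsilon^2$ is feasible for $c^\star$ and costs at most $2\mathcal D$.

For part 2, the arms $b\in S$ with $\delta_b\le\varepsilon$ dominate $\mathcal V_\varepsilon$, and they satisfy $\max\{\Delta_b,\varepsilon\}\le\varepsilon\bar\Delta_b/\delta_b$. Now use $\sum_{\varepsilon\ge\delta_b}1/\varepsilon\le2/\delta_b$.

For part 3, a maximal independent subset of $\mathcal V_\varepsilon$ dominates it, so $D(\varepsilon)\le\alpha_\varepsilon/\varepsilon\le\min\{W,\alpha/\varepsilon\}$. We sum as in [Meh23]. At most $\log_2\alpha+1$ scales are at most $\alpha\Delta_{\min}$, and the others contribute at most $2/\Delta_{\min}\le2W$ in total. ∎

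## 3 Warm-up: Active Arm Elimination via referrals

We first show how to observe a set of arms many times, at nearly the least possible cost, without knowing the graph. The procedure does not look at the values of the rewards.

> **Algorithm 1: Cover.**
> *Input:* targets $A\subseteq\mathcal V$ with values $v_a\in(0,1]$, prices $\pi_b\ge1$ for $b\in\mathcal V$, a demand $m>0$, and a rate $\eta\in(0,\frac12]$.
>
> Set $y_a=1$ and $z_a=0$ for $a\in A$, and $w_b=1$ for $b\in\mathcal V$. While $U=\{a\in A:z_a<m\}$ is nonempty:
> 1. Draw $a\in U$ with probability proportional to $y_a$. Independently draw $b\in\mathcal V$ with probability proportional to $w_b$.
> 2. *Request.* Pull $a$. For every observed arm $b'$, multiply $w_{b'}$ by $1+\eta v_a/\pi_{b'}$.
> 3. *Referral.* With probability $1/\pi_b$, pull $b$. In that case, for every arm $a'\in U$ that this pull reveals, add $v_{a'}$ to $z_{a'}$ and multiply $y_{a'}$ by $1-\eta v_{a'}$.

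**Lemma 2.** Let $\mathrm{OPT}=\min_{x\ge0}\{\sum_b\pi_bx_b: v_a\,x(\mathcal N[a])\ge1\ \forall a\in A\}$. The number $\tau$ of iterations of Algorithm 1 satisfies
$$\mathbb E\tau\le\mathrm{OPT}\cdot\Big((1+4\eta)(m+1)+\frac{3\ln k}{\eta}\Big).$$
The expected total price of the referrals equals $\mathbb E\tau$.

*Proof.* Assume $A\neq\emptyset$. In iteration $i$, let $q$ and $p$ be the distributions of $a$ and $b$. The expected price of the referral is $\sum_bp_b\,\pi_b^{-1}\pi_b=1$, which gives the last claim.

Let $Y_i$ and $Y_i'$ be the sums of the $y_a$ before and after iteration $i$, both taken over the set $U$ at its start. Thus $Y_{i+1}\le Y_i'$. Let $\Phi_i=w(\mathcal V)$ at the start of iteration $i$. Conditionally on the past,
$$\mathbb E\frac{Y_i'}{Y_i}=1-\eta\sum_b\sum_{a\in\mathcal N[b]\cap U}\frac{q_ap_bv_a}{\pi_b},\qquad\mathbb E\frac{\Phi_{i+1}}{\Phi_i}=1+\eta\sum_{a\in U}\sum_{b\in\mathcal N[a]}\frac{q_ap_bv_a}{\pi_b}.$$
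The two double sums are equal because $G$ is undirected. Fix $n\ge1$ and put $\sigma=\min\{\tau,n\}$. Using $\ln u\le u-1$, we get
$$\mathbb E\sum_{i\le\sigma}\Big(\ln\frac{Y_i'}{Y_i}+\ln\frac{\Phi_{i+1}}{\Phi_i}\Big)\le0.\tag{2}$$

Since $1-\eta v\ge(1-\eta)^v$ for $v\in[0,1]$, we always have $y_a\ge(1-\eta)^{z_a}\ge(1-\eta)^{m+1}$. The first terms in (2) therefore sum to at least
$$\ln(Y'_\sigma/Y_1)\ge(m+1)\ln(1-\eta)-\ln k.$$

For the second terms, let $x$ attain OPT and let $a_i$ be the $i$th request. The numbers $\pi_bx_b/\mathrm{OPT}$ sum to one, and $1+\eta u\ge(1+\eta)^u$ for $u\in[0,1]$. Hence
$$\ln\Phi_{\sigma+1}\ge\sum_b\frac{\pi_bx_b}{\mathrm{OPT}}\ln w_b\ge\frac{\ln(1+\eta)}{\mathrm{OPT}}\sum_{i\le\sigma}v_{a_i}x(\mathcal N[a_i])\ge\frac{\sigma\ln(1+\eta)}{\mathrm{OPT}}.$$
As $\Phi_1=k$, inequality (2) gives
$$\mathbb E\sigma\cdot\ln(1+\eta)\le\mathrm{OPT}\Big((m+1)\ln\frac1{1-\eta}+2\ln k\Big).$$
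Use $\ln\frac1{1-\eta}\le\frac\eta{1-\eta}$ and $\ln(1+\eta)\ge\frac\eta{1+\eta}$, and let $n\to\infty$. ∎

We now use this procedure in place of the round robin of Active Arm Elimination [EMM06]. The algorithm also reports gap estimates, which are needed in Section 6.

> **Algorithm 2: Blind Active Arm Elimination.**
> *Input:* a horizon $M$, a confidence $\delta\in(0,1)$, and an accuracy $\eta\in(0,\frac12]$.
>
> Set $L=\ln(2kM/\delta)$, $A=\mathcal V$, $\varepsilon=1$, and $\beta_b=1$ for all $b$. While $|A|>1$, run the following *phase*:
> 1. Run Cover on $A$ with values $1$, prices $\beta_b/\varepsilon$, demand $m=32L/(\eta\varepsilon)^2$ and rate $\frac12$.
> 2. For $a\in A$, set $\hat\Delta_a=\min\{1,\max_{a'\in A}\hat\mu_{a'}-\hat\mu_a\}$. Remove from $A$ the arms with $\hat\Delta_a>3\varepsilon/8$.
> 3. Halve $\varepsilon$, and set $\beta_a=\varepsilon$ for $a\in A$.
>
> When one arm $\hat a$ remains, report it together with $(\hat\Delta_a)_{a\ne\hat a}$, and pull it from then on. Stop after $M$ rounds in any case.

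A report is *accurate* if $\hat a=a^\star$ and $|\hat\Delta_a-\Delta_a|\le\eta\Delta_a$ for all $a\ne a^\star$.

**Theorem 3.** Algorithm 2 has regret at most $1024L\mathcal D/\eta^2+\delta M$. In particular, with $M=T$, $\delta=1/T$ and $\eta=\frac12$,
$$R_T=O(\mathcal D\ln(kT)).$$
It makes an inaccurate report with probability at most $\delta$. It makes no report with probability at most $\delta+O\big(kL/(\eta^2\Delta_{\min}^2M)\big)$. Every reported gap lies in $[M^{-1/2},1]$.

*Proof.* Call a phase *clean* if, at its start,
$$a^\star\in A\qquad\text{and}\qquad\Delta_b\le\beta_b\le\max\{4\Delta_b,\varepsilon\}\ \text{ for all }b.$$
The first phase is clean. Suppose that (1) holds, which has probability at least $1-\delta$. At the end of a clean phase every active arm has $|\hat\mu_a-\mu_a|\le\eta\varepsilon/8$, so
$$|\hat\Delta_a-\Delta_a|\le\eta\varepsilon/4\le\varepsilon/8.$$
Surviving arms therefore have $\Delta_a\le\varepsilon/2$, and removed arms have $\Delta_a>\varepsilon/4$. By induction all phases are clean and any report is accurate.

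Now condition only on the history at the start of a clean phase, and let the phase run to completion. Some suboptimal arm is active and $A\subseteq\mathcal V_\varepsilon$, so $\varepsilon$ is a scale. The bound on $\beta$ gives $\mathrm{OPT}\le4\varepsilon D(\varepsilon)$, and covering each active arm by itself gives $\mathrm{OPT}\le k$. Since $m\ge128L$, Lemma 2 yields $\mathbb E\tau\le4m\,\mathrm{OPT}$.

In each iteration the request costs at most $\varepsilon$, and the referral costs $\sum_bp_b(\varepsilon/\beta_b)\Delta_b\le\varepsilon$ in expectation. So the phase has expected regret at most
$$32m\varepsilon^2D(\varepsilon)=1024LD(\varepsilon)/\eta^2,$$
and expected length at most $8km$. Summing over scales and adding $\delta M$ for the failure of (1) proves the regret bound. Markov's inequality, applied to the total length of the clean phases, bounds the probability of no report.

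Finally, a completed phase has $m\le M$, so an arm that it removes has $\hat\Delta_a>3\varepsilon/8\ge M^{-1/2}$. ∎

## 4 Upper Confidence Bound

Algorithm 1 chooses its own requests. We now let an arbitrary *base rule* choose them, and only add referrals. In this section and the next, set
$$L=\ln(2kT^2),\qquad H=8L,\qquad n_a=\max\{N_a,H\},\qquad\omega_a=\sqrt{H/n_a}.$$
Thus $\omega_a\in(0,1]$ is a confidence width for arm $a$.

> **Algorithm 3: A base rule with referrals.**
> Set $w_b=H/k$ for all $b$. Repeat until $T$ rounds have been played:
> 1. *Request.* Pull the arm $a$ chosen by the base rule.
> 2. For each arm $b$ just observed, compute the following from the statistics held before the request:
> $$\pi_b=(\hat\mu_a-\hat\mu_b)^++\omega_a+\omega_b,\qquad u_b=\frac{w_b\,\omega_a}{4\pi_b\,n_a}.$$
> 3. *Referral.* If $\sum_bu_b\le1$ and a round remains, add $u_b$ to $w_b$ for each of these arms, and pull at most one of them, choosing $b$ with probability $u_b$.
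>
> All observations are passed to the base rule.

Following [LTW20], we call a request *saturated* if its arm has already been observed often enough to be recognized as suboptimal. Precisely, this means $\Delta_a>\omega_a$ just before the request. Let $Z$ be the sum of the gaps of the saturated requests. The next lemma says that $Z$ is all we need to know about the base rule.

**Lemma 4 (Referral lemma).** For every base rule, Algorithm 3 satisfies
$$R_T\le O\big(\mathcal D\ln(kT)\ln(k/\Delta_{\min})\big)+9\,\mathbb EZ.$$

*Proof.* **The good event.** Fix an arm $a$. Let $J_a$ count the referrals made so far to arms in $\mathcal N[a]$, and let $\Gamma_a=\sum_{b\in\mathcal N[a]}(w_b-H/k)$. Each such referral reveals $a$, so $J_a\le N_a$.

In each iteration, given the request, $J_a$ increases by one with probability equal to the increase of $\Gamma_a$. A Bernoulli variable $X$ with mean $p$ has $\mathbb Ee^{-X}\le e^{-p/2}$, so $\exp(\Gamma_a/2-J_a)$ is a supermartingale. By the maximal inequality, except with probability $e^{-L}$ we have $\Gamma_a\le2(N_a+L)$ at the start of every iteration.

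Call a run *good* if this holds for all $a$ and (1) holds with $M=T$. A run is good with probability at least $1-2/T$. In a good run, at the start of every iteration,
$$w(\mathcal N[a])\le H+2N_a+2L\le4n_a\qquad\text{for all }a.\tag{3}$$
Since $\pi_b\ge\omega_a$, every request then has
$$\sum_bu_b\le1\qquad\text{and}\qquad\sum_bu_b\pi_b\le\omega_a.\tag{4}$$
So step 3 is executed in every iteration except possibly the last. Also $|\hat\mu_b-\mu_b|\le\omega_b$ for all $b$, which gives
$$\Delta_b-\Delta_a\le\pi_b\le\Delta_b+2\omega_a+2\omega_b.\tag{5}$$

Call an unsaturated request *regular* if $\omega_a\ge\Delta_{\min}$, and *late* otherwise. Every late request is to $a^\star$. Let $B$ be the sum of the widths $\omega_a$ over the regular requests. The gaps of all requests then sum to at most $B+Z$.

**Few regular requests lie in any neighborhood.** Consider a good run. For a scale $\varepsilon$, let $Q_\varepsilon$ be the set of regular requests with $\omega_a\in(\varepsilon/2,\varepsilon]$. These sets partition the regular requests. A request in $Q_\varepsilon$ has $a\in\mathcal V_\varepsilon$ and $n_a<4H/\varepsilon^2$.

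Fix an arm $b$, write $\kappa_b=\max\{\Delta_b,\varepsilon\}$, and consider the requests of $Q_\varepsilon$ made to arms in $\mathcal N[b]$. By symmetry each of them reveals $b$, so $\omega_b\le\varepsilon$ after the first $\lceil H/\varepsilon^2\rceil$ of them. By (5), each later one has $\pi_b\le5\kappa_b$. Its update therefore multiplies $w_b$ by at least
$$1+\frac{\varepsilon^3}{160H\kappa_b}.$$
The weight $w_b$ starts at $H/k$ and never decreases. By (3), it is at most $16H/\varepsilon^2$ just before the last of these requests. Using $\ln(1+u)\ge u/2$ on $[0,1]$, their number is at most
$$\frac H{\varepsilon^2}+2+\frac{320H\kappa_b}{\varepsilon^3}\ln\frac{16k}{\varepsilon^2}\ \le\ \frac{323H\kappa_b}{\varepsilon^3}\ln\frac{16k}{\varepsilon^2}.$$

Multiply this by $x_b$, where $x$ is optimal for $D(\varepsilon)$, and sum over $b$. Each request in $Q_\varepsilon$ is counted with weight $x(\mathcal N[a])\ge1$. Hence $\varepsilon|Q_\varepsilon|\le323HD(\varepsilon)\ln(16k/\varepsilon^2)$, and
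$$B\le\sum_\varepsilon\varepsilon|Q_\varepsilon|=O\big(H\mathcal D\ln(k/\Delta_{\min})\big).\tag{6}$$

**Referrals cost about as much as requests.** Let $\bar w$ be the final weights. The expected regret of the referrals is exactly $\mathbb E\sum_b\Delta_b(\bar w_b-H/k)$, and the sum inside the expectation is at most $T$ in every run. We bound $\Psi=\sum_b\Delta_b\bar w_b$ in a good run.

By (4) and (5), a request to $a$ increases $\sum_b\Delta_bw_b$ by at most
$$\sum_bu_b(\Delta_a+\pi_b)\le\Delta_a+\omega_a.$$
So the regular and saturated requests together contribute at most $2(B+Z)$.

In a late request, (5) gives $\pi_b\ge\Delta_{\min}$ for every observed $b\ne a^\star$. Late requests occur at distinct integer values $n=N_{a^\star}>H/\Delta_{\min}^2$. In total they add to such a weight $w_b$ at most
$$\frac{\bar w_b}{4\Delta_{\min}}\sum_{n>H/\Delta_{\min}^2}\frac{\sqrt H}{n^{3/2}}\le\frac34\bar w_b.$$
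Therefore $\Psi\le H+2(B+Z)+\frac34\Psi$, that is, $\Psi\le4H+8(B+Z)$.

Runs that are not good contribute at most $2T\cdot2/T=4$. Altogether,
$$R_T\le9\,\mathbb E[B\,\mathbf 1_{\rm good}]+9\,\mathbb EZ+4H+4,\tag{7}$$
and (6) completes the proof. ∎

**Remark 5.** Referrals preserve the independent set guarantee. As in [LTW20], place each request of $Q_\varepsilon$ in the first layer that contains no earlier one from its closed neighborhood. Each layer is an independent subset of $\mathcal V_\varepsilon$. An arm placed in layer $\ell$ has already been observed $\ell-1$ times, so $|Q_\varepsilon|\le5H\alpha_\varepsilon/\varepsilon^2$. By (7) and Lemma 1, the first term in Lemma 4 can be replaced by $O\big((1+\log\alpha)W\ln(kT)\big)$.

The rule UCB-N chooses an arm maximizing $\hat\mu_a+\sqrt{L/(2N_a)}$, where unobserved arms have infinite index.

**Theorem 6.** UCB-N with referrals has regret $O\big(\mathcal D\ln(kT)\ln(k/\Delta_{\min})\big)$.

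*Proof.* Under (1), the index of $a^\star$ is at least $\mu^\star$, and that of $a$ is at most $\mu_a+\sqrt{2L/N_a}$. Every request thus has $\Delta_a\le\min\{1,\sqrt{2L/N_a}\}\le\omega_a$, so $Z=0$. Since (1) fails with probability at most $1/T$, we have $\mathbb EZ\le1$. Apply Lemma 4. ∎

## 5 Thompson Sampling

The rule TS-N converts each observed reward $r$ into a Bernoulli trial with success probability $r$. Let $S_a$ count the successes of arm $a$. The rule draws independent samples $\theta_a\sim\mathrm{Beta}(S_a+1,N_a-S_a+1)$ and chooses the arm with the largest sample.

Saturated requests now do occur, because the sample of $a^\star$ can be low. The argument of [LTW20] for bounding them is unaffected by referrals, and we include it for completeness. It uses the following estimate.

**Lemma 7** ([AG17, Lemma 2.9]). Let $0<y<\mu\le1$ and $d=\mu-y$. For $S\sim\mathrm{Bin}(j,\mu)$, let $p_j$ be the probability, given $S$, that a $\mathrm{Beta}(S+1,j-S+1)$ variable exceeds $y$. Then $\mathbb E[1/p_j-1]\le3/d$ if $j<8/d$. Otherwise,
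$$\mathbb E[1/p_j-1]=O\Big(e^{-d^2j/2}+\frac1{(j+1)d^2}+\frac1{e^{d^2j/4}-1}\Big).$$

In particular, $\sum_{j=0}^T\mathbb E[1/p_j-1]=O(\ln T/d^2)$.

**Theorem 8.** TS-N with referrals has regret $O\big(\mathcal D\ln(kT)\ln(k/\Delta_{\min})\big)$.

*Proof.* For $N_a\ge1$ and $y\in[S_a/N_a,1]$, the Beta–binomial identity and Hoeffding's inequality give
$$\mathbb P(\theta_a>y\mid\text{past})=\mathbb P\big(\mathrm{Bin}(N_a+1,y)\le S_a\big)\le\mathbb P\big(\mathrm{Bin}(N_a,y)\le S_a\big)\le e^{-2N_a(y-S_a/N_a)^2}.$$
The trials of $a$ are i.i.d. with mean $\mu_a$, so Hoeffding's inequality also applies to $S_a/N_a$. Allow a deviation of $\sqrt{L/(2N_a)}$ in each of the two bounds. Except with probability $2kTe^{-L}=1/T$, every sample ever drawn then satisfies
$$\theta_a\le\mu_a+\sqrt{2L/N_a}.$$
A saturated request has $N_a>8L/\Delta_a^2$, so on this event it has $\theta_a\le\mu^\star-\Delta_a/2$.

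Fix a scale $\varepsilon$ such that some arm has its gap in $(\varepsilon/2,\varepsilon]$, and put $y=\mu^\star-\varepsilon/4>0$. On the event above, a saturated request to such an arm can occur only in an iteration where *all* samples are at most $y$.

Given the past, let $p$ be the probability that $\theta_{a^\star}>y$, and let $q$ be the probability that all other samples are at most $y$. Then all samples are at most $y$ with probability $(1-p)q$, while $a^\star$ is requested with probability at least $pq$. The expected number of iterations with all samples at most $y$ is therefore at most
$$\mathbb E\sum_{\text{requests to }a^\star}\Big(\frac1p-1\Big)\le\sum_{j=0}^T\mathbb E\Big[\frac1{p_j}-1\Big]=O\Big(\frac{\ln T}{\varepsilon^2}\Big).$$
Here $p_j$ is computed from the first $j$ trials of $a^\star$, extended by fresh trials if necessary. The inequality holds because requests to $a^\star$ occur at distinct values of $N_{a^\star}$, whatever the referrals do.

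Multiplying by $\varepsilon$ and summing over scales gives $\mathbb EZ=O(\ln T/\Delta_{\min})$. By Lemma 1 this is $O(\mathcal D\ln T)$. Apply Lemma 4. ∎

## 6 The optimal leading constant

The quantity $c^\star$ can be far smaller than $\mathcal D$. Once $a^\star$ is identified, its neighbors are observed for free, and nearly optimal arms become very cheap ways of observing bad ones. We now let a blind learner take advantage of this. It estimates the gaps with modest confidence, finds a cheap cover by one short run of Algorithm 1, and replays that cover to verify its guess.

> **Algorithm 4.** *Input:* $\eta\in(0,\frac1{10}]$. Set
> $$M_1=\Big\lceil\frac{k\ln T}\eta\Big\rceil,\qquad M_{j+1}=M_j^2,\qquad m=\frac{\ln M_1}{\eta^2},\qquad\rho=\Big\lceil\frac{\ln T}{2(1-4\eta)^2m}\Big\rceil.$$
> 1. *Estimate.* For $j=1,2,\dots$, run Algorithm 2 afresh with parameters $(M_j,M_j^{-7},\eta)$. Move on as soon as a run reports $(\hat a,\hat\Delta)$. Let $\hat\Delta_{\min}=\min_{a\ne\hat a}\hat\Delta_a$.
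> 2. *Plan.* Pull $\hat a$ once. Run Cover on $A=\mathcal V\setminus\mathcal N[\hat a]$ with values $\hat\Delta_a^2$, prices $\hat\Delta_b/\hat\Delta_{\min}$ (and price 1 for $\hat a$), demand $m$ and rate $\eta$. Let $X_b$ be the number of referrals to $b$.
> 3. *Verify.* Pull each arm $b$ another $\rho X_b$ times, and pull $\hat a$ another $\lceil\rho m/(\eta\hat\Delta_{\min})^2\rceil$ times. Let $\bar\mu$ be the empirical means from this stage alone.
> 4. If $\bar\mu_{\hat a}-\bar\mu_a\ge(1-3\eta)\hat\Delta_a$ for all $a\ne\hat a$, pull $\hat a$ from then on. Otherwise run Algorithm 2 afresh with parameters $(T,1/T,\frac12)$.
>
> Stop after $T$ rounds in any case.

**Theorem 9.** Let $\Lambda=\ln\big(k\ln T/(\eta\Delta_{\min})\big)$. Algorithm 4 is blind and satisfies
$$R_T\le(1+O(\eta))\,c^\star\ln T+O\Big(\frac\Lambda{\eta^2}\Big(\mathcal D+\frac{c^\star}{\Delta_{\min}}\Big)\Big).$$
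If the graph is known, stage 2 can be simulated without pulls, and the term $c^\star/\Delta_{\min}$ disappears.

*Proof.* We let stages 1–3 run to completion, which can only increase the regret.

**Stage 1.** By Theorem 3, run $j$, if it takes place, has expected regret $O(\mathcal D\ln M_j/\eta^2)$. It reports with probability at least $3/4$ once $M_j\ge C(k/(\eta\Delta_{\min}))^4$, for an absolute constant $C$. The first such $j$ has $\ln M_j=O(\Lambda)$. The values $\ln M_j$ double, while from that point on the probability of reaching a run falls by a factor of at least 4 each time. The stage therefore costs $O(\mathcal D\Lambda/\eta^2)$.

**Stages 2 and 3 after an accurate report.** By the choice of $m$, Lemma 2 gives $\mathbb E\tau\le(1+O(\eta))m\,\mathrm{OPT}$ after any report. Suppose the report is accurate. Take an optimal solution for $c^\star$, set its $a^\star$ coordinate to zero, and multiply it by $2/(1-\eta)^2$. No target is adjacent to $a^\star$, so the result is feasible for OPT. Hence
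$$\mathrm{OPT}\le(1+O(\eta))\,2c^\star/\hat\Delta_{\min}.$$
Stage 2 thus costs at most $1+2\mathbb E\tau=1+O(mc^\star/\Delta_{\min})$.

The gap of each arm is at most $\hat\Delta_{\min}/(1-\eta)$ times its price. By the last claim of Lemma 2, stage 3 costs
$$\rho\,\mathbb E\sum_bX_b\Delta_b\le\frac{\rho\hat\Delta_{\min}\mathbb E\tau}{1-\eta}\le(1+O(\eta))\,2\rho mc^\star\le(1+O(\eta))\,c^\star\ln T+O(mc^\star).$$
Here $m=O(\Lambda/\eta^2)$ and $c^\star\le2\mathcal D$.

**Stages 2 and 3 after an inaccurate report.** Suppose the report comes from run $j$, and write $M=M_j$. Then $M\ge\max\{k,\ln T,1/\eta\}$ and $\hat\Delta_{\min}^2\ge1/M$. Covering each target by itself gives $\mathrm{OPT}\le k/\hat\Delta_{\min}^2\le M^2$, and $\rho m=O(M^3)$. So the two stages last $O(M^6)$ rounds in expectation. Run $j$ reports inaccurately with probability at most $M_j^{-7}$, so the total contribution is $O(\sum_j1/M_j)=O(1)$.

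**Stage 4.** The pulls of stage 3 are fixed before it begins, and they reveal each $a\ne\hat a$ at least $\rho m/\hat\Delta_a^2$ times. For targets this follows from the stopping rule of Cover. For neighbors of $\hat a$ it follows from the pulls of $\hat a$.

If $\hat a\ne a^\star$, passing the test requires
$$\bar\mu_{\hat a}-\mu_{\hat a}\ge\eta\hat\Delta_{\min}\qquad\text{or}\qquad\mu^\star-\bar\mu_{a^\star}\ge(1-4\eta)\hat\Delta_{a^\star}.$$
By Hoeffding's inequality each event has probability at most $e^{-2\rho m(1-4\eta)^2}\le1/T$. Committing to a wrong arm therefore contributes at most 2.

If the report is accurate, then $\Delta_a\ge(1-\eta)\hat\Delta_a$ for all $a\neq\hat a$. Failing the test then requires $\mu^\star-\bar\mu_{a^\star}\ge\eta\hat\Delta_{\min}$, or $\bar\mu_a-\mu_a\ge\eta\hat\Delta_a$ for some $a\ne\hat a$. This has probability at most $ke^{-2\eta^2m}\le1/M_1$. Including inaccurate reports, the final run of Algorithm 2 happens with probability $O(1/M_1)$. It contributes $O(\mathcal D\ln(kT)/M_1)=O(\mathcal D)$. Adding the contributions proves the theorem. ∎

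Taking $\eta=(\ln T)^{-1/3}$ for large $T$ gives $\limsup R_T/\ln T\le c^\star$. Theorems 3 and 9 use only Hoeffding's tail bound and the fact that the means lie in $[0,1]$. They therefore also hold for independent Gaussian rewards of variance $\frac14$ with means in $(0,1)$. For these rewards, every learner with subpolynomial regret on all instances has $\liminf R_T/\ln T\ge c^\star$, even if it knows the graph [BES14, WGS15].

## 7 The price of not knowing the graph

The term $c^\star/\Delta_{\min}$ has a simple meaning. A cover of cost $c^\star$ may consist of about $c^\star/\Delta_{\min}$ nearly optimal arms, and finding each of them may take a pull of a bad arm. We now show that this can be forced.

For an integer $g\ge25$, let $T=8^g$. Take the following arms, with independent Bernoulli rewards:

- an arm $a^\star$ of mean $\frac12$;
- $8g^5$ *cheap* arms of mean $\frac12-g^{-2}$, all adjacent to $a^\star$;
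- $g^2$ *hubs* of mean $\frac14$, all adjacent to $a^\star$;
- $g^3$ *leaves* of mean $\frac14$, with $g$ leaves attached to each hub.

Each leaf $\ell$ is also adjacent to one cheap arm $f(\ell)$, and there are no other edges. Each map $f$ defines a *base instance*. Raising the mean of one leaf to $\frac34$ gives an *alternative instance*.

A base instance has $\Delta_{\min}=g^{-2}$. It has $c^\star\le8g$, since each leaf can be covered through $f$ at cost $8g^{-2}$ and $a^\star$ covers everything else for free. It also has $\mathcal D\le10g^2$: use $a^\star$ and the hubs at the three largest scales, and $a^\star$ alone at the others. So $c^\star\ln T+\mathcal D=O(g^2)$.

Given the graph, Theorem 9 therefore yields regret $O(g^2\ln g)$ on the base instances. On the alternatives it yields regret polynomial in $g$, which for large $g$ is far below $T^{2/3}$.

**Theorem 10.** Suppose that a blind learner has regret at most $T^{2/3}$ on every alternative instance. Then on some base instance
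$$R_T\ge\frac{g^3}{16}\ge\frac{c^\star}{128\,\Delta_{\min}}.$$

*Proof.* Draw the values $f(\ell)$ independently and uniformly, and run the learner on the base instance. More than $g^5$ pulls of cheap arms cost more than $g^3$. We may thus assume that this happens with probability at most $\frac18$.

Fix a leaf $\ell$, and let $E$ be the event that it is observed at most $g/2$ times. We bound $\mathbb P(E)$ for each fixed $f$ by the change of measure of [LR85]. In the alternative that raises $\ell$, the event $E$ entails regret at least $T/8$, so there it has probability at most $8T^{-1/3}=8\cdot2^{-g}$. Each observation of $\ell$ changes the likelihood ratio by a factor of at most 3. In the base instance, therefore,
$$\mathbb P(E)\le8\cdot3^{g/2}\,2^{-g}\le\tfrac14.$$

Until $\ell$ or $f(\ell)$ is pulled, the run coincides with the run on the graph without the edge between them, using the same rewards and random choices. The latter run is independent of $f(\ell)$. Its first $g^5$ pulls of cheap arms include $f(\ell)$ with probability at most $\frac18$. Together with our assumption, this shows that the probability that $f(\ell)$ is pulled while $\ell$ never is, is at most $\frac14$.

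Outside these two events, either $\ell$ is pulled, or it is observed more than $g/2$ times through its hub $h(\ell)$. Writing $P_a$ for the number of pulls of $a$, we obtain
$$\mathbb E\big[P_\ell+2P_{h(\ell)}/g\big]\ge\tfrac12.$$
Each hub has $g$ leaves. Summing over the $g^3$ leaves shows that leaves and hubs receive at least $g^3/4$ pulls in expectation. Each such pull costs $\frac14$, so the regret averaged over $f$ is at least $g^3/16$. ∎

Letting $g\to\infty$, we see that for no constant $K$ can a blind learner guarantee
$$R_T\le K\,(c^\star\ln T+\mathcal D)\,\ln^K\!\Big(\frac{k\ln T}{\Delta_{\min}}\Big)+\frac{c^\star}{200\,\Delta_{\min}}$$
on all instances. The extra term in Theorem 9 is thus optimal up to the factor $\Lambda/\eta^2$. On the base instances Theorem 3 gives regret $O(g^3)$, which matches Theorem 10 up to a constant.

Finally, symmetry cannot be dropped. For a directed graph with self-loops, define $\mathcal D$ and $c^\star$ with $\mathcal N[a]$ replaced by the set of arms that reveal $a$.

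**Proposition 11.** For every blind learner there is a directed instance with $\mathcal D=\Delta_{\min}=1$ and $c^\star=\frac12$ on which $R_T\ge\frac12\min\{T,\lfloor k/4\rfloor\}$.

*Proof.* Choose distinct arms $a^\star$ and $h$ uniformly at random. Arm $a^\star$ always pays 1 and all others pay 0. Arm $h$ reveals every arm, and every other arm reveals only itself. Until $a^\star$ or $h$ is pulled, the feedback does not depend on their identities. So the first $n=\min\{T,\lfloor k/4\rfloor\}$ pulls miss both with probability at least $1-2n/k\ge\frac12$, and then they cost $n$. ∎

## 8 Conclusion

The side observations that UCB-N and TS-N already receive contain enough information to locate a good dominating set, and one weight per arm is enough to use it. Knowing an undirected graph matters at a finer level: it saves an additive term of order $c^\star/\Delta_{\min}$ on the way to the optimal asymptotic rate. Two questions remain.

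- Theorems 6 and 8 lose a factor $\ln(k/\Delta_{\min})$ against Theorem 3, because the referral lemma allows arbitrary requests. Thompson Sampling randomizes its requests much as Algorithm 1 does. Can it reach $c^\star\ln T$ with referrals alone?
- Theorem 10 shows that $c^\star/\Delta_{\min}$ is needed on some instances. What is the price of blindness instance by instance?
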